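# On the Price of Committing to a Single Interpretation: A Cube-Root Law for Concept Networks on Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Prediction Games framework, a system perceives a string by committing to one interpretation, made of chains in a network of concepts, and pays a surprisal for each decision. We ask how large the network must be for this *Stop-N-Go cost* to approach the entropy of the input. We use exact-match, non-overlapping, left-to-right chains, and measure the size $N$ of a network by the total length of its concepts. We take the worst case over hidden Markov sources with $m$ states on a fixed alphabet, where $(\log N)^C\le m\le N^{1/C}$ for a large constant $C$.

If concepts are distinct n-grams, the best excess cost per symbol is $\Theta(\log m/\log N)$, the same as for sequential predictors with $N$ states. If several concepts may share an n-gram, the excess falls to $O(\log^2 m/\log^3 N)$, with no mixing or stationarity assumption. The exponent 3 is optimal: we prove a lower bound of $\Omega(\log m/(\log^3 N\log\log N))$. For sources with $\varepsilon^{-a}$ states, where $a$ is a large constant, the size needed for excess $\varepsilon$ is therefore $\exp(\varepsilon^{-1/3+o(1)})$, against $\exp(\varepsilon^{-1+o(1)})$ for distinct n-grams and for predictors. These results concern which networks exist, and we do not give a learning algorithm.

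> "Perception is of definite and probable things." (James, 1890)

## 1. Introduction

An input can usually be explained in many ways. A Bayesian observer sums over the explanations, while the perceiver of **Prediction Games** (PGs) selects one (Madani, 2023, 2026). It covers its input with chains of **concepts**, which are n-grams joined by prediction edges, and is charged for every edge it uses. The hope is that this cost falls as the vocabulary grows, and that interpreting keeps the vocabulary smaller than the tables of an n-gram language model. Madani (2026) analyzes the cost for single-character concepts, and reports that it drops empirically with longer ones. Two questions bear on the whole approach:

1. (the price of commitment) Choosing among equally good explanations costs something and says nothing about the input. How large must a network be to make this waste small?
2. (the benefit of interpreting) Does searching for an interpretation allow a smaller model than predicting one symbol after another?

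We study both for hidden Markov sources. Our finding can be summarized as:

> *Interpreting permits far smaller networks than predicting, provided that one n-gram may stand for several concepts.*

We call such concepts **homonyms**. The table gives the worst-case excess over the entropy, per symbol, for $m$-state sources and models of size $N$, when $(\log N)^C\le m\le N^{1/C}$.

| Model of size $N$ | Upper bound | Lower bound |
|---|---|---|
| Sequential predictor | $O(\log m/\log N)$ | $\Omega(\log m/\log N)$ |
| Network of distinct n-grams | $O(\log m/\log N)$ | $\Omega(\log m/\log N)$ |
| Network with homonyms | $O(\log^2 m/\log^3 N)$ | $\Omega\big(\log m/(\log^3 N\log\log N)\big)$ |

The upper bounds in the first two rows are essentially known (Sharan et al., 2018). To our knowledge they were the best available for any model scored by a single path. The last row is our main result. Its two bounds differ by a factor $\log m\cdot\log\log N$, which we leave open.

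The next section describes the networks. Sect. 3 states the results and explains where the cube comes from. We then discuss related work and conclude. The appendices contain the full proofs.

## 2. An Overview of Concept Networks

We use the Stop-N-Go formalization of Madani (2026), with n-gram concepts. Matches are exact and do not overlap, and edges are horizontal and left-to-right. The alphabet $\mathcal A$ is fixed and contains $0$ and $1$. Logarithms are natural, and constants may depend on $|\mathcal A|$.

### 2.1 Concepts and Edges

A **network** has a finite set of concepts and two helper nodes, *start* and *stop*. Each concept $v$ has a **form** $f(v)\in\mathcal A^+$. A **policy** $Q$ gives each node other than *stop* a probability distribution on its out edges, which lead to concepts or to *stop*. The **size** of the network is $\sum_v|f(v)|$. A network is **plain** if its concepts have distinct forms, as in current PG systems.

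### 2.2 Interpreting an Episode

A **chain** is a walk $start\to v_1\to\dots\to v_j\to stop$. It covers the string $f(v_1)\cdots f(v_j)$, and its cost is the sum of $-\log Q(e)$ over its edges. An **interpretation** of a string $x$ cuts $x$ into pieces and covers each piece with a chain. We write $\mathrm{cost}(x)$ for the least total cost of an interpretation, or $\infty$ if there is none. Dynamic programming finds it in $O(N^2)$ operations per symbol.

### 2.3 Why Homonyms?

Homonyms let a concept carry information that its form does not show, such as a guess at the hidden state of the source. They also create waste.

**Example 1.** A source emits fair bits, and at each step it independently redraws its hidden state from $m$ equally likely values. The network that copies the source has a concept for each state and bit, and pays $\log 2+\log m$ per symbol. Keep only one of each $m$ equivalent edges, and multiply its probability by $m$. The cost becomes $\log 2$, the entropy.

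We call this operation **thinning**. In general the number of equivalent explanations depends on the whole string, and a small network cannot compute it.

## 3. The Size-versus-Cost Problem

### 3.1 Problem Formulation

**Definition 1.** An **$m$-state source** has at most $m$ hidden states and an arbitrary initial distribution. At each step it draws a symbol and a next state from a joint distribution that depends only on the current state. We write $X_{1:\ell}$ for its first $\ell$ symbols, and $P(x)$ for the probability that its output begins with $x$.

**Definition 2.** A **predictor** of size $N$ has $N$ memory states. It predicts the next symbol from its state and pays the surprisal. It then moves to a new state, which depends, possibly at random, on the old state and the symbol. Its cost is its expected total payment.

An n-gram language model is a predictor whose state is the last few symbols.

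**Definition 3.** The **excess** of a network or predictor on a source is
$$\limsup_{\ell\to\infty}\frac{\mathbb E\,\mathrm{cost}(X_{1:\ell})-H(X_{1:\ell})}{\ell},$$
where $H$ denotes entropy.

### 3.2 Upper and Lower Bounds

Below, $C$ is a sufficiently large constant and $c$ is a sufficiently small positive one.

**Theorem 1.** *Let $m\ge3$ and $N\ge m^C$. For every $m$-state source there is a network of size at most $N$, with homonyms allowed, such that for all $\ell\ge1$,*
$$\mathbb E\,\mathrm{cost}(X_{1:\ell})\le H(X_{1:\ell})+C\log N+C\,\ell\,\frac{\log^2m}{\log^3N}.$$

**Theorem 2.** *Let $N\ge C$ and $(\log N)^C\le m\le N$. There is a binary $m$-state source on which every network of size at most $N$ has excess at least*
$$\frac{c\log m}{\log^3N\,\log\log N}.$$

The next theorem shows that the gain needs both homonyms and the freedom to look ahead before committing.

**Theorem 3.** *Let $N\ge C$ and $(\log N)^C\le m\le N$. Every $m$-state source has a plain network, and a predictor, of size at most $N$ and excess at most $C\log m/\log N$. There is a binary $m$-state source on which all plain networks and all predictors of size at most $N$ have excess at least $c\log m/\log N$.*

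Thus networks of size $m^C$ have excess $O(1/\log m)$, which tends to zero. Plain networks and predictors of any fixed polynomial size have worst-case excess bounded away from zero. Solving the three theorems for $N$ gives the cube-root law.

**Corollary 1.** *Fix a sufficiently large constant $a$, and let $\varepsilon\to0$. Let $N^*$ be the least size that allows excess at most $\varepsilon$ on every source with $\lceil\varepsilon^{-a}\rceil$ states. For networks with homonyms,*
$$\Omega(\varepsilon^{-1/3})\le\log N^*\le O\big(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big).$$
*For plain networks, and for predictors, $\log N^*=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$. The implied constants may depend on $a$.*

Stop-N-Go was originally posed on an arbitrary finite corpus. Our construction applies there too, with a square in place of the cube.

**Theorem 4.** *Let $m\ge3$ and $N\ge m^C$. For every $m$-state source there is a network of size at most $N$, with homonyms allowed, such that every nonempty string $x$ satisfies*
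$$\mathrm{cost}(x)\le-\log P(x)+C\log N+C\,|x|\,\frac{\log m}{\log^2N}.$$

Summing over episodes compares the Stop-N-Go optimum on any corpus with the best $m$-state model of that corpus, even though that model is allowed to sum over its explanations.

### 3.3 Why a Cube?

Here is an informal account. A network of size $N$ can hold a block of about $\log N$ symbols, so it needs to name the hidden state only once per block. We make many homonyms of each concept and thin their edges at random, at a rate meant to cancel the ambiguity of the hidden path.

On a given input, consider the logarithm of the number of surviving partial interpretations. It behaves like a random walk with steps of size $O(\log m)$. If the walk falls to zero, no interpretation survives. If it rises to about $\log N$, interpretations merge and probability is wasted. The walk takes about $(\log N/\log m)^2$ blocks to cross this range, and the interpreter can recenter it by one extra decision of constant cost. That is one decision per $\log^3N/\log^2m$ symbols.

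For the lower bound we need a source whose walk no small network can anticipate.

**Example 2.** Suppose that the two halves of a block each name a set, and that the probability of the block increases with the size of their intersection. An interpretation can exhibit a common element. It cannot cheaply certify that there is no other.

Appendix C builds such a source. It then shows that the cost of a path cannot follow the fluctuations of the log-likelihood without paying for the corrections.

### 3.4 Summary and Discussion

- In the range of Theorem 3, longer plain n-grams have the same worst-case rate as an n-gram language model. Homonyms improve the exponent from 1 to 3, and no network improves it further.
- The bounds are worst-case, and the hard sources depend on $N$. A particular source can be much easier.
- Our networks are built at random from a known source, and the constants are large. Whether a local practice rule can find comparable networks is open.

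## 4. Related Work

Sharan et al. (2018) show that a Markov model of order $(\log m)/\varepsilon$ predicts any $m$-state source with excess $\varepsilon$, and that windows of this order are necessary. Theorem 3 extends the necessity to arbitrary finite memories and to plain networks. That memory can far exceed mutual information goes back to Harsha et al. (2007). Our bound for predictors uses the collision argument of the leftover hash lemma (Impagliazzo et al., 1989). Rajaraman et al. (2024) obtain a loss of order $1/\log N$ for tokenized unigram models of Markov sources. Marzen and Crutchfield (2017) study the different regime in which the source is fixed and the memory grows.

Scoring by the best path is the basis of Viterbi training (Allahverdyan & Galstyan, 2011). That this loses at most $\log m$ per named state is classical (Merhav & Ephraim, 1991). Leland and Choi (2025) prove an exponential separation between probabilistic circuits with and without determinism, for approximation in total variation. Homonyms appear as cloned states in Cormack and Horspool (1987) and Dedieu et al. (2019).

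Bits-back coding refunds the cost of choosing an explanation (Hinton & van Camp, 1993), and Townsend and Murray (2021) apply it to hidden Markov models. Their decoder computes posterior distributions. The Stop-N-Go cost has no refunds, and thinning can be seen as building the refund into fixed edge weights.

Thinning uses the hashing idea of Goldwasser and Sipser (1986), and the resulting graph resembles a random trellis code (Viterbi & Omura, 1974). We analyze survival by the weighted second moment method on trees (Lyons, 1992). Inverse squared logarithms are familiar from branching systems with a bounded population (Brunet & Derrida, 1997). Our lower bound draws on the rectangle method for set disjointness (Babai et al., 1986) and on the counting argument of Kővári et al. (1954).

## 5. Summary

We asked what a perceiver loses by committing to one interpretation, and what it gains over sequential prediction. On $m$-state sources, with $(\log N)^C\le m\le N^{1/C}$, networks with homonyms have worst-case excess $1/\log^3N$, up to a factor polynomial in $\log m$. Plain networks and predictors have worst-case excess of order $\log m/\log N$. This suggests that PG systems should be able to split a concept into homonyms as well as compose concepts into longer ones.

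## References

- Allahverdyan, A., & Galstyan, A. (2011). Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs. *NIPS*.
- Babai, L., Frankl, P., & Simon, J. (1986). Complexity classes in communication complexity theory. *FOCS*.
- Brunet, É., & Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56.
- Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1.
- Cormack, G. V., & Horspool, R. N. (1987). Data compression using dynamic Markov modelling. *The Computer Journal*, 30.
- Cover, T. M., & Thomas, J. A. (1991). *Elements of information theory*. Wiley.
- Dedieu, A., et al. (2019). Learning higher-order sequential structure with cloned HMMs. arXiv:1905.00507.
- Goldwasser, S., & Sipser, M. (1986). Private coins versus public coins in interactive proof systems. *STOC*.
- Harsha, P., Jain, R., McAllester, D., & Radhakrishnan, J. (2007). The communication complexity of correlation. *CCC*.
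- Hinton, G. E., & van Camp, D. (1993). Keeping neural networks simple by minimizing the description length of the weights. *COLT*.
- Impagliazzo, R., Levin, L., & Luby, M. (1989). Pseudo-random generation from one-way functions. *STOC*.
- James, W. (1890). *The principles of psychology*. Holt.
- Kővári, T., Sós, V. T., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3.
- Leland, J., & Choi, Y. (2025). On the hardness of approximating distributions with probabilistic circuits. arXiv:2506.01281.
- Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability*, 20.
- Madani, O. (2023). An information theoretic score for learning hierarchical concepts. *Frontiers in Computational Neuroscience*, 17.
- Madani, O. (2026). On the self-supervised learning of perceptual concepts via interpreting.
- Marzen, S., & Crutchfield, J. P. (2017). Nearly maximally predictive features and their dimensions. *Physical Review E*, 95.
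- Merhav, N., & Ephraim, Y. (1991). Maximum likelihood hidden Markov modeling using a dominant sequence of states. *IEEE Trans. Signal Processing*, 39.
- Rajaraman, N., Jiao, J., & Ramchandran, K. (2024). Toward a theory of tokenization in LLMs. arXiv:2404.08335.
- Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications*, 6.
- Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *STOC*.
- Townsend, J., & Murray, I. (2021). Lossless compression with state space models using bits back coding. arXiv:2103.10150.
- Viterbi, A. J., & Omura, J. K. (1974). Trellis encoding of memoryless discrete-time sources with a fidelity criterion. *IEEE Trans. Information Theory*, 20.

## Appendix A. Notation and Standard Inequalities

We write $\|Y\|_4=(\mathbb EY^4)^{1/4}$, and $O_4(y)$ for a random variable whose norm is $O(y)$. We write $\mathrm{conc}(\xi;\lambda)$ for the largest probability that $\xi$ gives to a closed interval of length $\lambda$. Other symbols are local to each appendix.

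**Surprisal tails.** Suppose $Y$ takes at most $J$ values, and let $R$ be its surprisal under any conditioning. Summing the probabilities that are smaller than $e^{-y}/J$ gives, for $y\ge0$,
$$\Pr(R>\log J+y)\le e^{-y},\qquad\text{so}\qquad\|(R-\log J)_+\|_4\le3.\tag{1}$$

**Burkholder's inequality** (1973), combined with Minkowski's, says that martingale differences $D_i$ satisfy
$$\Big\|\sum D_i\Big\|_4=O\Big(\big(\textstyle\sum\|D_i\|_4^2\big)^{1/2}\Big).\tag{2}$$

**The Kolmogorov–Rogozin inequality** (Rogozin, 1961) says that for independent real $\xi_i$ and $0<\lambda\le L$,
$$\mathrm{conc}\Big(\sum\xi_i;L\Big)=O\left(\frac{L}{\lambda\sqrt{\sum(1-\mathrm{conc}(\xi_i;\lambda))}}\right).\tag{3}$$

**Pinsker's inequality** says that $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge2(\mathbb P(\mathcal E)-\mathbb Q(\mathcal E))^2$ for every event $\mathcal E$ (Cover & Thomas, 1991).

## Appendix B. More on Constructing the Networks

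### B.1 Thinning

Let $\mathcal G$ be a finite directed multigraph with layers $0,\dots,T$ and a single root in layer 0. Each edge leads to the next layer, and has a positive weight and a nonempty label of length at most $K$. A **prefix** is a path from the root, and it is **complete** if it reaches layer $T$. The weight $w(\pi)$ of a prefix is the product of its edge weights. Assume that the complete paths have total weight at most 1.

Let $\psi$ be a real function on the nodes that is zero at the root and nondecreasing along edges. Write $\psi(\pi)$ for its value at the end of $\pi$.

**Lemma 1.** *Let $\mathcal X$ be a finite nonempty set of strings, and let $L\ge0$. For each $x\in\mathcal X$, suppose we are given a set $\mathcal P_x$ of complete paths spelling $x$, and positive masses $\mu_x(\pi)$ on their prefixes, such that:*

1. *The root has mass at most 1, and each prefix has at least the total mass of its one-edge extensions.*
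2. *The paths in $\mathcal P_x$ have total mass at least $1/4$.*
3. *$|\log\mu_x(\pi)+\psi(\pi)|\le L$ for all these prefixes.*

*Put $D=(T+1)e^L$ and $R=\lceil32D(2+\log|\mathcal X|)\rceil$. Then some network of size $O(KRD^5|E(\mathcal G)|)$ covers every $x\in\mathcal X$ by a single chain of cost at most*
$$\max_{\gamma\in\mathcal P_x}\log\frac{\mu_x(\gamma)}{w(\gamma)}+L+\log(2R).$$

*Proof.* Let $M=\lceil64^3D^5\rceil$. We build a random graph on pairs $(\nu,\tau)$, where $\nu$ is a node of $\mathcal G$ and $\tau\in\{1,\dots,M\}$ is a **tag**. Its root has tag 1.

Treat each edge $e:\nu\to\nu'$ and each tag $\tau$ independently. With probability $e^{\psi(\nu)-\psi(\nu')}$, include an edge from $(\nu,\tau)$ to $(\nu',\tau')$, with $\tau'$ uniform. Give it the label of $e$ and the weight $w(e)e^{\psi(\nu')-\psi(\nu)}$.

A prefix $\pi$ of $\mathcal G$ **survives** if it can be followed from the root in the new graph. This has probability $e^{-\psi(\pi)}$, and the new weight of $\pi$ is then $w(\pi)e^{\psi(\pi)}$. So the expected total weight of complete paths is at most 1.

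Fix $x$, and consider only prefixes of paths in $\mathcal P_x$. We first analyze an ideal experiment, in which each prefix has its own independent coin and tag for its last edge. Let $Y$ be the sum of $\mu_x(\gamma)e^{\psi(\gamma)}$ over the surviving $\gamma\in\mathcal P_x$. Then $\mathbb EY\ge1/4$. With $\gamma\wedge\gamma'$ denoting the longest common prefix,
$$\mathbb EY^2=\sum_{\gamma,\gamma'}\mu_x(\gamma)\mu_x(\gamma')e^{\psi(\gamma\wedge\gamma')}\le\sum_\pi\mu_x(\pi)^2e^{\psi(\pi)}\le e^L\sum_\pi\mu_x(\pi)\le D.$$
Hence $\Pr(Y>0)\ge1/(16D)$.

The expected number of surviving prefixes is $\sum_\pi e^{-\psi(\pi)}\le D$. More than $64D^2$ of them therefore survive with probability at most $1/(64D)$. Otherwise, two survivors in one layer share a tag with probability at most $(64D^2)^2/M\le1/(64D)$. So with probability at least $1/(32D)$, a path of $\mathcal P_x$ survives and there is no such collision.

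Now explore the real graph layer by layer. While the survivors have distinct tags, their extensions consult distinct, unused pairs $(e,\tau)$. The two experiments thus have the same law up to and including the first layer with a collision. The bound $1/(32D)$ therefore holds in the real graph.

Take $R$ independent copies and merge their roots. Every $x$ has a surviving path of $\mathcal P_x$ with probability at least $1-e^{-2}$. The total weight is at most $2R$ with probability at least $1/2$. Fix an outcome with both properties, and delete the edges that lie on no complete path.

Let $\beta(\nu)$ be the total weight of the paths from a node $\nu$ to layer $T$, with $\beta=1$ on that layer. Multiply the weight of each edge $\nu\to\nu'$ by $\beta(\nu')/\beta(\nu)$. The out edges of each node before layer $T$ now form a distribution, and the weight of each complete path has been divided by at most $2R$.

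Finally, make each edge a concept whose form is its label. It predicts the edges leaving its head, with the probabilities just defined. The *start* node predicts the edges leaving the root, and edges into layer $T$ go to *stop*. The cost bound follows from $-\psi(\gamma)\le\log\mu_x(\gamma)+L$. ∎

### B.2 Cheap Corrections

Let $k$ be a power of two and let $K>0$. For $t\ge1$, put
$$d_t=\gcd(t,k),\qquad\lambda_t=d_t/k,\qquad\theta(\lambda)=K(2-\lambda^{1/8}).$$
Given reals $Y_0=0,Y_1,\dots,Y_T$, define integers $b_0=0$ and $b_t=b_{t-d_t}+c_t$. The **correction** $c_t$ is the integer of least absolute value for which
$$|Y_t-Kb_t|\le\theta(\lambda_t)\le2K.\tag{4}$$
It depends only on $Y_1,\dots,Y_t$. We charge for corrections using the distributions
$$\omega_t(j)=\frac{1-p_t}{1+p_t}\,p_t^{|j|}\quad(j\in\mathbb Z),\qquad p_t=\lambda_t^2/2.$$
The total charge is $\Phi=-\sum_t\log\omega_t(c_t)$.

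**Lemma 2.** *If the $Y_t$ are random and $\|Y_t-Y_{t-d_t}\|_4=O(K\sqrt{\lambda_t})$ for all $t$, then $\mathbb E\Phi=O(1+T/k)$.*

*Proof.* Put $t'=t-d_t$ and $\delta=|Y_t-Y_{t'}|$. We always have $|Y_{t'}-Kb_{t'}|\le\theta(\lambda_t)$, so $|c_t|\le\lceil\delta/K\rceil$. This gives $\mathbb E|c_t|=O(1)$ when $\lambda_t=1$.

If $\lambda_t<1$, then either $t'=0$ or $\lambda_{t'}\ge2\lambda_t$. In both cases,
$$|Y_{t'}-Kb_{t'}|\le\theta(2\lambda_t)\le\theta(\lambda_t)-K\lambda_t^{1/8}/12.$$
So $c_t=0$ unless $y=12\delta/(K\lambda_t^{1/8})$ exceeds 1, and therefore $|c_t|\le2y^4$.

Thus $\mathbb E|c_t|=O(\lambda_t^{3/2})$ for every $t$, and
$$\mathbb E[-\log\omega_t(c_t)]\le3p_t+\mathbb E|c_t|\log(1/p_t)=O\big(\lambda_t^{3/2}\log(2/\lambda_t)\big).$$
Among $k$ consecutive times, at most $2^i$ have $\lambda_t=2^{-i}$. Those $k$ times together contribute $O(\sum_i(i+1)2^{-i/2})=O(1)$. ∎

### B.3 Estimating the Ambiguity

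Let $g$ be a power of two, and put $s=\log m\ge1$ and $K=\lceil gs\rceil$. A **window** is a piece $X$ of the output, of fixed length, generated from a fixed hidden state $Z_0$. Cut it into blocks $U_1,\dots,U_T$ of length $K$, the last possibly shorter. Let $Z_t$ be the hidden state after block $t$.

The joint law is a product of kernels $\kappa_t(Z_{t-1};U_t,Z_t)$. So $Z=(Z_t)$ is a Markov chain given $X$. Given $Z$, the blocks are independent, and the law of $U_t$ depends only on $Z_{t-1}$ and $Z_t$.

Define the **ambiguity**
$$A_t=-\log\Pr(Z_1,\dots,Z_t\mid X).$$
It is nondecreasing, and $A_0=0$. The next lemma says that a network remembering about $g$ hidden states can estimate it, up to errors that grow like a random walk.

**Lemma 3.** *Let $k=g^2$. There are integers $F_0=0,F_1,\dots,F_T$ in $[0,(T+g)s]$ such that $F_t-F_{t-1}$ is a function of $t$ and $(Z_i)_{t-g\le i\le t}$, and such that $Y_t=A_t-F_t$ satisfies the hypothesis of Lemma 2.*

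*Proof.* For $a\le b$, let
$$G(a,b)=-\log\Pr(Z_a,\dots,Z_b\mid Z_a,Z_b,X),\qquad\bar G(a,b)=\mathbb E[G(a,b)\mid Z].$$
Here $G(a,b)$ depends only on $Z_a,\dots,Z_b$ and $U_{a+1},\dots,U_b$, and it vanishes if $b\le a+1$. So $\bar G(a,b)$ depends only on $Z_a,\dots,Z_b$.

The Markov property gives, for $a=t_0\le\dots\le t_j=b$,
$$A_b-A_a=G(a,b)+O_4(s),\qquad G(a,b)=\sum_{i=1}^jG(t_{i-1},t_i)+O_4(js).\tag{5}$$
The first error is the surprisal of $Z_b$ given $Z_a,X$. The second is the surprisal of $Z_{t_1},\dots,Z_{t_{j-1}}$ given $Z_a,Z_b,X$. Both are bounded by (1). By conditional Jensen, the second relation also holds for $\bar G$.

Now condition on $Z$ and reveal the blocks in order. For $a<t\le b$, (5) gives
$$G(a,b)=G(a,t-1)+G(t,b)+O_4(s).$$
The first two terms do not involve $U_t$. As the blocks are independent given $Z$, the martingale difference of $G(a,b)$ at step $t$ is $O_4(s)$. By (2) and (5),
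$$A_b-A_a=\bar G(a,b)+O_4(s\sqrt{b-a}).\tag{6}$$

For $b-a\le g$, let $\Gamma(a,b)=\lfloor\min(\bar G(a,b),gs)\rfloor$. By (1) and conditional Jensen, $\Gamma(a,b)=\bar G(a,b)+O_4(1)$. For each multiple $a$ of $g$, define
$$F_t=F_a+\Gamma(a,t)\qquad(a<t\le a+g).$$
These integers have the required range and dependence.

Let $d=d_t$. If $d\le g$, the interval $(t-d,t]$ lies inside one group $(a,a+g]$, and (5) gives $F_t-F_{t-d}=\bar G(t-d,t)+O_4(s)$. If $d>g$, the interval is a union of $d/g$ groups, and the same relation holds with error $O_4(sd/g)$. Since $d\le g^2$, we have $d/g\le\sqrt d$. Together with (6),
$$\|Y_t-Y_{t-d}\|_4=O(s\sqrt d)=O(K\sqrt{\lambda_t}).\qquad∎$$

### B.4 A Network for One Window

**Lemma 4.** *Let $P_0$ be the law of a window. Each of the following is achieved, using a single chain per string, by some network of size $e^{O(K)}$.*

1. *If the length is at most $g^2K^2$, the expected cost is at most $H(P_0)+O(K)$.*
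2. *If the length is at most $gK^2$, every $x$ in the support costs at most $-\log P_0(x)+O(K)$.*

*Proof.* For part 1, take $k=g^2$ and the $F_t$ of Lemma 3. Apply the corrections to $Y_t=A_t-F_t$. Since $T\le kK$, Lemma 2 gives $\mathbb E\Phi=O(K)$.

For part 2, take $k=g$ and $F_t=0$, so again $T\le kK$. Conditionally on any $X=x$, (1) gives $\|A_t-A_{t-d_t}\|_4=O(sd_t)=O(K\sqrt{\lambda_t})$. Lemma 2 then gives $\mathbb E[\Phi\mid X=x]=O(K)$ for every $x$.

In both cases it now suffices to build a network in which each $x$ in the support has a chain of cost at most
$$-\log P_0(x)+2\,\mathbb E[\Phi\mid X=x]+O(K).\tag{7}$$

A node in layer $t$ of $\mathcal G$ is a record consisting of:

- the last $g+1$ hidden states, and the integer $F_t$;
- the integers $b_{t'}$, where $t'$ is $t$ rounded down to a multiple of $2^j$, for $0\le j\le\log_2k$;
- the integer $\psi=\max_{i\le t}(F_i+Kb_i)$.

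Keep the records whose integers have absolute value at most $10kK^2$. Since $k\le K^2$, there are $m^{g+1}e^{O(\log^2K)}=e^{O(K)}$ of them.

A record in layer $t-1$, a next hidden state $z'$ and a correction $j$ determine the next record. If that record is kept, add an edge for each block $u$, with label $u$ and weight $\kappa_t(z;u,z')\,\omega_t(j)$, where $z$ is the current hidden state. Omit edges of weight zero. The out weights of each node sum to at most 1, and there are $e^{O(K)}$ edges.

Given $x$, call a hidden path **good** if $A_T\le Ts+2$ and $\Phi\le2\,\mathbb E[\Phi\mid X=x]$. By (1) and Markov's inequality, good paths have posterior probability at least $1/2-e^{-2}>1/4$. By (4), all their records are kept. With their corrections, they form the set $\mathcal P_x$.

Given $x$, the corrections up to time $t$ depend only on $Z_1,\dots,Z_t$. So the prefixes of $\mathcal P_x$ correspond one-to-one to hidden prefixes, and we give them their posterior masses $e^{-A_t}$.

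By (4), $|A_i-(F_i+Kb_i)|\le2K$ for all $i$. As $A_i$ is nondecreasing, it follows that $|A_t-\psi|\le2K$ in layer $t$. Finally, $\log(\mu_x(\gamma)/w(\gamma))=-\log P_0(x)+\Phi$. Lemma 1 with $L=2K$ gives (7) and the size bound, since $D$ and $R$ are $e^{O(K)}$. ∎

### B.5 Proofs of Theorems 1 and 4

For Theorem 1, take the networks of Lemma 4(1) for all initial states and all lengths up to $g^2K^2$. Join them with a common *start* node that chooses among them uniformly. This adds $O(K)$ to the cost of each chain. The total size is at most $m^{C_0g}$ for a constant $C_0$.

Let $g$ be the largest power of two with $m^{C_0g}\le N$. Then $g=\Theta(\log N/\log m)$ and $K=\Theta(\log N)$.

Cut $X_{1:\ell}$ into windows of length $g^2K^2$, the last possibly shorter. One available interpretation covers each window using the network for the true hidden state at its start. The entropy of a window given that state is at most its entropy given the earlier symbols. Hence
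$$\mathbb E\,\mathrm{cost}(X_{1:\ell})\le H(X_{1:\ell})+O(K)\Big(1+\frac{\ell}{g^2K^2}\Big),$$
which proves Theorem 1.

For Theorem 4, use Lemma 4(2) and windows of length $gK^2$. For each window, choose the initial state that makes it most probable. The probability of a window given the earlier symbols is an average over initial states, so the product of these maxima is at least $P(x)$. The overhead is $O(K)(1+|x|/(gK^2))$. ∎

## Appendix C. More on the Lower Bounds

### C.1 Unrolling a Network

The sources below are binary, so we discard concepts with non-binary forms. We turn the network into a Markov chain whose states are the pairs $(v,j)$ with $1\le j\le|f(v)|$. Entering $(v,j)$ emits the $j$th symbol of $f(v)$.

Within a concept the chain advances with probability 1. From the last state of $v$ it moves to $(v',1)$ with probability
$$Q(v\to v')+Q(v\to stop)\,Q(start\to v').$$
Add an initial state that follows the start probabilities. Send any missing probability to an absorbing state that emits 0. There are at most $N+2$ states. Write $\mathbb Q$ for the law of the chain.

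Fix an episode length. We may assume that the expected cost is finite, as otherwise there is nothing to prove. Let $\gamma$ be the path of a fixed optimal interpretation of the output $X$, and let $\mathbb P$ be its law. Since $\gamma$ and $X$ determine each other,
$$\mathbb E\,\mathrm{cost}(X)-H(X)\ \ge\ \mathbb E[-\log\mathbb Q(\gamma)]-H(\gamma)\ =\ \mathrm{KL}(\mathbb P\|\mathbb Q).\tag{8}$$

Cut $\gamma$ at fixed positions into segments $\gamma_i$, and let $\sigma_i$ be the state just before $\gamma_i$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathrm{KL}_i+\sum_iI(\gamma_{<i};\gamma_i\mid\sigma_i),\tag{9}$$
where
$$\mathrm{KL}_i=\mathbb E[-\log\mathbb Q(\gamma_i\mid\sigma_i)]-H(\gamma_i\mid\sigma_i)\ge0.$$

### C.2 A Block Whose Probability Is Hard to Anticipate

**Lemma 5.** *There are constants $c_1\in(0,1)$ and $h_0$ such that the following holds for large $B$ and integers $h_0\le h\le B$. Put $\lambda=c_1\sqrt h$. There is a function $W:\{0,1\}^B\times\{0,1\}^B\to[1,\infty)$ such that:*

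1. *Independent blocks $uv$, with law $P_0$ proportional to $W$, form a source with at most $B^{7h}$ states.*
2. *The uniform average of $W^2$ is at most $e^{2h}$.*
3. *Let $u$ and $v$ be independent, with all point masses at most $2^{-B/2}$. Then every interval of length $\lambda$ that meets $[0,4h]$ contains $\log W(u,v)$ with probability at most $0.95$.*

*Proof.* Put $r=3B$, and choose $j$ with $r^2\le2^j<2r^2$. To draw a **random set**, take a uniform linear map $\mathbb F_2^B\to\mathbb F_2^j$. Mark each point of $\mathbb F_2^j$ independently with probability $1/r$, and take the preimage of the marked points.

Each string lies in this set with probability $1/r$. On any $r$ distinct strings, the map is injective with probability at least $1/2$. So the set contains a specified one of them, and none of the others, with probability between $1/(2er)$ and $1/r$.

A **random rectangle** is a product of two independent random sets. Draw $h$ independent families, each consisting of a Poisson$(r^2)$ number of independent random rectangles. Define
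$$W(u,v)=\prod_{i=1}^h\big(1+\#\{\text{rectangles of family }i\text{ containing }(u,v)\}\big).$$

(Part 2.) At a fixed pair the counts are independent Poisson(1) variables, so $\mathbb EW^2=5^h$. For $h\ge4$, Markov's inequality shows that part 2 fails with probability at most $1/4$.

(Part 1.) With probability at least $3/4$ there are at most $4hr^2$ rectangles. Add the full square to each family. Then $W$ is the sum, over choices of one rectangle per family, of the indicator of their intersection $U\times V$.

The source makes a choice with probability proportional to $|U||V|$. It then emits uniform elements of $U$ and of $V$, bit by bit. Its state holds the choice, the position, and the values of the $h$ relevant linear maps on the current partial half-block, padded with zeros. These determine the valid completions. The number of states is at most $1+2B\big((4hr^2+1)\,2r^2\big)^h\le B^{7h}$.

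(Part 3.) We will choose $h_0$ so that $\lambda\ge1$. Since $\log W\ge0$, it suffices to treat the intervals $I=[i\lambda,(i+2)\lambda]$ with integer $0\le i\le4h/\lambda$. There are at most $5B$ of them, and all lie in $[0,6h]$.

Fix $I$ and a grid of $r$ distinct rows $u$ and $r$ distinct columns $v$. Call a rectangle **private** to a cell if it meets the grid in that cell alone. By Poisson splitting, the numbers of private rectangles, over all cells and families, are independent Poisson variables with means in $[1/30,1]$. They are also independent of the other rectangles.

Condition on those other rectangles. The cells are now independent, and at each cell
$$\log W=\sum_{i=1}^h\log(1+y_i+n_i),$$
where the $y_i$ are fixed and the $n_i$ are the private counts.

If $\sum\log(1+y_i)>6h$, the value is outside $I$. Otherwise at least $h/2$ indices have $1+y_i\le e^{12}$. For such an index, $n_i=0$ and $n_i=1$ each have probability at least $1/32$, and they give terms that differ by at least $\log(1+e^{-12})$. Apply (3) at half that scale. The value lies in $I$ with probability $O(\lambda/\sqrt h)$, which is at most $1/2$ for small $c_1$.

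So all $r^2$ cells lie in $I$ with probability at most $2^{-r^2}$. A union bound over grids and intervals gives $5B\cdot2^{2Br-r^2}<1/4$. We can therefore fix an outcome that satisfies parts 1 and 2 and has no such grid.

Now let $u,v$ be as in part 3, and put $p=\Pr(\log W(u,v)\in I)$. Draw independent copies $v_1,\dots,v_r$ of $v$. By Jensen's inequality,
$$p^r\le\Pr\big(\log W(u,v_i)\in I\text{ for all }i\big).$$
Two of the $v_i$ coincide with probability at most $\binom r22^{-B/2}$. If they are distinct, fewer than $r$ strings $u$ qualify. So $p^r\le r^22^{-B/2}\le2^{-B/4}$, and $p\le2^{-1/12}<0.95$. ∎

### C.3 Proof of Theorem 2

Put
$$S=\log(N+2),\qquad B=\lceil20S\rceil,\qquad h=\Big\lfloor\frac{\log m}{7\log B}\Big\rfloor,\qquad k=\Big\lceil\frac{C_2S^2}{h}\Big\rceil,$$
where $C_2$ is a large constant. The hypotheses give $h_0\le h\le S$. Use the source of Lemma 5, and call $k$ consecutive blocks a **stretch**.

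**Lemma 6.** *Let $(\sigma,\gamma)$ be a random state and a path from it, with joint law $\mathbb P'$, such that the output $X$ of $\gamma$ has law $P_0^k$. Let $\mathbb Q'$ be the law of the unrolled chain, run for the same number of steps from the same distribution of $\sigma$. Suppose that*
$$\mathbb E_{\mathbb P'}[-\log\mathbb Q(\gamma\mid\sigma)]\le H(P_0^k)+2S.$$
*Then, for large $N$, $\mathrm{KL}(\mathbb P'\|\mathbb Q')\ge0.18$.*

*Proof.* We find an event that is likely under $\mathbb P'$ and less likely under $\mathbb Q'$. Write $\xi_i=\log W(u_i,v_i)$ for block $i$, and
$$D=\log\frac{P_0^k(X)}{\mathbb Q(\gamma\mid\sigma)}.$$

The cost of a piece of the path is its negative log probability under $\mathbb Q$, given the preceding state. The **type** of a half-block of the path consists of the state before it, its last state, and $\lfloor k\cdot\text{cost}\rfloor$. Call a type **cheap** if this integer is at most $3Bk^2$.

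Under $\mathbb Q$, each possible type determines a conditional distribution of the output of the half-block. Let $\mathcal H$ be the set of strings that have probability above $2^{-B/2-1}$ under some cheap type. Then
$$|\mathcal H|\le e^{2S}(3Bk^2+1)\,2^{B/2+1}.$$

Let $\mathcal E$ be the event that:

- (a) $|D|\le60S$;
- (b) no half-block of $X$ lies in $\mathcal H$;
- (c) at least $k/4$ blocks have $\xi_i\le4h$.

*First, $\mathbb P'(\mathcal E)\ge0.8$.* We have $\mathbb P'(\sigma,\gamma)\le P_0^k(X)=e^D\,\mathbb Q(\gamma\mid\sigma)$. Summing over paths and over the at most $e^S$ states gives $\mathbb P'(D<-S-y)\le e^{-y}$. Since $\mathbb ED\le2S$, it follows that $\mathbb E|D|\le2S+2(S+1)\le6S$. So (a) fails with probability at most $0.1$.

By Cauchy–Schwarz and Lemma 5(2), (b) fails with probability at most
$$2k\,e^h\big(|\mathcal H|\,2^{-B}\big)^{1/2}\le S^{O(1)}e^{2S}2^{-5S}=o(1).$$

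Also $\mathbb E\xi_i\le\log\mathbb E_{P_0}W\le2h$. Each block therefore has $\xi_i\le4h$ with probability at least $1/2$, independently. As $k\ge S$, (c) fails with probability $o(1)$.

*Second, $\mathbb Q'(\mathcal E)\le1/2$.* Suppose not. Then we can condition on the types of all $2k$ half-blocks so that $\mathcal E$ still has probability above $1/2$. The half-blocks are now independent.

On (a), the total path cost is at most $60S+k(2B\log2+h)\le3Bk$, so all these types are cheap. Each half-block avoids $\mathcal H$ with probability above $1/2$. Condition also on (b). The half-blocks remain independent, their outputs have point masses at most $2^{-B/2}$, and $\mathcal E$ still has probability above $1/2$.

Let $p_i$ be the conditional probability that $\xi_i\le4h$. By (c), $\sum p_i\ge k/8$. An interval of length $\lambda$ that meets $[0,4h]$ has mass at most $0.95$, by Lemma 5(3). Any other such interval has mass at most $1-p_i$. Therefore
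$$\sum_i\big(1-\mathrm{conc}(\xi_i;\lambda)\big)\ge\sum_ip_i/20\ge k/160.$$

The types confine the total path cost to an interval of length 2. Moreover, $D$ equals that cost plus $\sum\xi_i$ plus a constant. So (a) confines $\sum\xi_i$ to a fixed interval of length $120S+2$. By (3), this has probability $O(S/\sqrt{hk})$, which is below $1/2$ for large $C_2$. This is a contradiction.

Pinsker's inequality now gives $\mathrm{KL}(\mathbb P'\|\mathbb Q')\ge2(0.3)^2$. ∎

To finish, take an episode of $R$ stretches, and suppose that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\delta R$, with $\delta=1/20$. Cut the path into stretches, and let
$$e_i=\mathbb E[-\log\mathbb Q(\gamma_i\mid\sigma_i)]-H(P_0^k).$$
Conditioning on $\sigma_i$ lowers entropy by at most $S$, so $e_i\ge-S$. By (8) and (9), both $\sum e_i$ and $\sum\mathrm{KL}_i$ are at most $\delta R$. Hence some $i$ satisfies
$$\frac{\mathrm{KL}_i}{\delta}+\frac{e_i+S}{S+\delta}\le2.$$
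Both terms are nonnegative, so $\mathrm{KL}_i\le0.1$ and $e_i\le2S$. This contradicts Lemma 6.

By (8), the excess is therefore at least $\delta/(2Bk)=\Omega(h/S^3)$, which is the claimed bound. ∎

### C.4 Proof of Theorem 3

**Upper bounds.** Let $j$ be the largest integer with $j|\mathcal A|^j+|\mathcal A|\le N$, so $j=\Theta(\log N)$. Let $\bar P$ be the uniform average, over hidden states $z$, of the law $P_z$ of the next $j$ symbols. Then $-\log\bar P\le-\log P_z+\log m$ for each $z$.

A predictor can remember the current partial block of $j$ symbols and predict by $\bar P$. As in B.5, its excess is at most $(\log m)/j$.

For a plain network, take the concepts $\mathcal A^j\cup\mathcal A$ and stop after every concept. Give half the start probability to $\bar P$, and spread the rest over the single symbols, which cover any remainder. The excess is at most $\log(2m)/j$.

**The hard source.** Let $b=\lfloor\frac13\log_2m\rfloor$ and $q=2^b$. Let $B$ be the least multiple of $b$ with $B\ge2\log_2N$. The source emits independent blocks, each consisting of:

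1. $B$ uniform bits, encoding a polynomial $u$ over $\mathbb F_q$ of degree below $B/b$;
2. a filler $y$ of $2B$ uniform bits;
3. a uniform point $z\in\mathbb F_q$, followed by the value $u(z)$.

The source can choose $z$ first and accumulate $u(z)$, which is linear in the bits of $u$. A block has length at most $5B$, so $5Bq^2$ states suffice. The hypotheses give $5Bq^2\le m$ and $B^{10}\le q\le N$. It suffices to show a loss of $\frac12\log q$ per block.

**Predictors.** Each bit of $u,y,z$ costs at least $\log2$ in expectation, and these bits account for all the entropy of a block. Let $\sigma$ be the memory state after $u$. The filler and the predictor's later coins are independent of $(u,\sigma)$, so the bits of $u(z)$ cost at least $H(u(z)\mid\sigma,z)$.

Draw $u'$ from the law of $u$ given $\sigma$, conditionally independent of $u$ and independent of $z$. Then
$$\Pr(u=u')=\sum_{\sigma,u}\Pr(u,\sigma)\Pr(u\mid\sigma)\le N2^{-B}\le1/q.$$
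Distinct polynomials agree at fewer than $B$ points, so $\Pr(u(z)=u'(z))\le2B/q$. By Jensen's inequality,
$$H(u(z)\mid\sigma,z)\ge\log\frac{q}{2B}\ge\tfrac12\log q.$$

**Plain networks.** In (9), cut at the middle of every filler. Let $\sigma$ be the state at one such cut. The corresponding mutual information term is at least
$$I\big(u;\,z,u(z)\mid\sigma,y\big)\ge I\big(u;\,z,u(z)\mid y\big)-H(\sigma\mid y)=\log q-H(\sigma\mid y).$$

Consider the concept occurrence to which $\sigma$ belongs. Suppose it lies inside the filler. Since forms are distinct, $\sigma$ is then determined by $y$ and the two endpoints of the occurrence. This leaves at most $(2B)^2$ possibilities.

Otherwise, one of the two halves of the filler is a substring of a form. At most $N$ strings of length $B$ are such substrings, so this has probability at most $2N2^{-B}\le2/N$. Therefore
$$H(\sigma\mid y)\le\log2+2\log(2B)+\frac2N\log(N+2)\le\tfrac12\log q.$$
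By (8) and (9), the loss is at least $\frac12\log q$ per block.

For both models, the excess is thus at least $(\log q)/(10B)=\Omega(\log m/\log N)$. ∎
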